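# The Cube-Root Law of Greedy Step Size Tuning in Sequential Monte Carlo Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Xu, Gardner, and Campbell (2025) tune the unadjusted Langevin kernels of a sequential Monte Carlo (SMC) sampler one step at a time, by minimizing an incremental Kullback–Leibler (KL) divergence. We determine which step sizes this rule selects as the number of annealing steps $T$ grows. With exact particles and exact minimization, the $t$-th step size is of order $t^{-1/3}$. Its prefactor is explicit, and subsampling turns it into an exponential functional of Brownian motion. This decay is just too slow. The tuning objective diverges like $\log T$, although its minimum is bounded. The KL divergence between the proposal and target paths converges to an explicit limit that is positive for non-Gaussian targets. For such targets, no unbiased resampling scheme can make the variance of the normalizing constant estimator $o(1/N)$ with $N$ particles. A cost-free modification restores convergence in $T$. We also solve the population tuning recursion for kinetic Langevin kernels.

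## 1. Introduction

SMC samplers (Del Moral et al., 2006) and annealed importance sampling (Neal, 2001) estimate a normalizing constant by moving weighted particles through $T$ intermediate distributions. Unadjusted Langevin kernels are a popular way to move them. Their step sizes are usually learned by end-to-end stochastic optimization (Geffner & Domke, 2021; Zhang et al., 2021), which takes many runs of the sampler.

Kim et al. (2025) proposed a much cheaper rule that minimizes one incremental KL divergence per step. Their backward kernel reuses the previous step size, so the tuned step sizes form a dynamical system. They observe decreasing schedules and interpret them as a balance between mixing and bias. They also argue that the greedy choices should nearly minimize the summed objective. What does this dynamical system do, and how accurate is the sampler it produces?

Existing theory does not answer this. Beskos et al. (2016) study adaptive SMC as the number of particles grows. Syed et al. (2024) and Patel et al. (2026) let $T$ grow and optimize the temperatures, and the latter prove that one particle suffices for consistency with invariant kernels. For unadjusted kernels, Zhang et al. (2021) obtain a path divergence of $O(T^{-1/2})$ on Bayesian linear regression, with prescribed step sizes. Basak & Biswas (2012) derive a diffusion limit for the tuning parameter of a different adaptive algorithm.

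Our one-step calculations build on two earlier expansions. Roberts & Rosenthal (1998) expanded the Langevin log acceptance ratio. Katsoulakis et al. (2014) used the trapezoidal rule to show that an Euler step of size $h$ produces entropy $O(h^3)$.

In this work, we derive what is, to our knowledge, the first scaling limit of the greedy rule (Theorem 1). We then compute the exact limiting error of the tuned sampler (Theorem 2) and prove a variance lower bound that holds for every unbiased resampling scheme (Theorem 3). Section 4 gives a repair and treats kinetic Langevin kernels. We do not assume log-concavity. All proofs are in Appendix A.

## 2. Background

**Notation.** We write $\mu(f)=\int f\,d\mu$. For tensors, $|\cdot|$ is the Frobenius norm and $A:A'$ is the associated inner product.

### 2.1. SMC with Langevin Monte Carlo

Let $q=\mathcal N(0,I_d)$ and $\pi=e^{-U}/Z$, with $d$ fixed. The geometric path is
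$$\pi^\lambda=e^{-U^\lambda}/Z^\lambda,\qquad U^\lambda=-\log q+\lambda V,\qquad V=U+\log q .$$
The temperatures are $\lambda_t=\lambda(t/T)$, where $\lambda(\cdot)$ is Lipschitz and nondecreasing from $0$ to $1$. We write $U_t,\pi_t,Z_t$ for the objects at $\lambda_t$. The following holds throughout.

**Assumption 1.** $U$ is smooth, and each of its derivatives of order at least two is bounded. Also, $U$ is the sum of a strongly convex function and a bounded function with bounded gradient.

Let $K_t^h(x,\cdot)=\mathcal N(x-h\nabla U_t(x),2hI_d)$. Kim et al. use the forward kernels $K_t=K_t^{h_t}$. Their backward kernels are $L_0(y,\cdot)=q$ and $L_{t-1}=K_{t-1}^{h_{t-1}}$ for $t\ge2$. The potentials are
$$G_t(x,y)=\frac{e^{-U_t(y)}L_{t-1}(y,x)}{e^{-U_{t-1}(x)}K_t(x,y)} .$$
Let $Q$ be the law of the forward chain started from $q$, and $P$ that of the backward chain started from $\pi$. The path weight is $w=\prod_tG_t=Z\,dP/dQ$. Hence $\mathrm{KL}(Q\|P)=\log Z-\mathbb E_Q\log w$, which is the quantity that end-to-end methods minimize.

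### 2.2. Greedy Tuning

Fix a regularization weight $\tau\ge0$ and a guess $h_0\in(0,1]$. At step $t$, draw $B$ independent pairs $(x^b,\xi^b)\sim\pi_{t-1}\otimes\mathcal N(0,I_d)$, independently of the past. Choose
$$h_t\in\operatorname*{arg\,min}_{h>0}\ \frac1B\sum_{b=1}^B-\log G_t\big(x^b,\ x^b-h\nabla U_t(x^b)+\sqrt{2h}\,\xi^b\big)+\tau\log^2\frac h{h_{t-1}}, \tag{1}$$
where $G_t$ is formed with $K_t^h$. When $B=\infty$, the average is an expectation. Apart from the penalty and a constant, (1) estimates the $t$-th term of
$$\mathcal D_T=\sum_{t=1}^T\mathrm{KL}(\pi_{t-1}\otimes K_t\,\|\,\pi_t\otimes L_{t-1}).$$

This is the rule of Kim et al. with two idealizations: the subsample consists of exact draws, and the minimization is exact. As in their experiments, the sampler is then run afresh with the tuned schedule. All divergences and variances below are conditional on that schedule.

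## 3. Asymptotics of Greedy Tuning

We let $T\to\infty$ with $T/B\to\beta\in[0,\infty)$.

### 3.1. The Tuned Schedule

Set $\nu=d+4\tau$ and $\Phi^\lambda=\Delta U^\lambda-\frac12|\nabla U^\lambda|^2$. The target enters the limit only through
$$\kappa(\lambda)=\pi^\lambda\Big(\tfrac12|\nabla\Phi^\lambda|^2+\tfrac12|\nabla^3U^\lambda|^2+\tfrac14\nabla\Phi^\lambda\cdot\nabla\Delta U^\lambda\Big).$$
This function is continuous, and $\kappa(0)=d/2$.

**Assumption 2.** $\kappa>0$ on $[0,1]$.

**Proposition 1.** *Assumption 2 holds if $\pi$ is Gaussian, if $d\le45$, or if $\pi$ is a product of factors of dimension at most $45$.*

For a standard Brownian motion $W$, define
$$M_s=\frac{\beta d(2\nu-d)}{\nu^3}\,s+\frac{\sqrt{2\beta d}}{\nu}\,W_s,\qquad R_s=\frac6\nu\int_0^s\kappa(\lambda(r))\,e^{-3(M_s-M_r)}\,dr .$$

**Theorem 1.** *Suppose Assumption 2 holds. The tuning runs and $W$ can be constructed on one probability space so that, for every sequence $m_T\to\infty$,*
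$$\max_{m_T\le t\le T}\big|\,T\,R_{t/T}\,h_t^3-1\big|\to0\quad\text{in probability.} \tag{2}$$
*In particular, if $\beta=0$, then uniformly over this range,*
$$h_t=(1+o_{\mathbb P}(1))\Big(\frac6{d+4\tau}\sum_{k\le t}\kappa(\lambda_k)\Big)^{-1/3}.$$

The mechanism is as follows. Changing $\log h$ by $u$ costs about $\nu u^2/4$, through the penalty and the mismatch with the backward kernel. It also changes the discretization cost by about $\kappa h^3u$. The best choice is $u\approx-2\kappa h^3/\nu$, so $h^{-3}$ grows by $6\kappa/\nu$ per step. The benefit of faster mixing never enters, because (1) is evaluated on particles that already follow $\pi_{t-1}$.

### 3.2. Error of the Tuned Sampler

Define
$$\Sigma=\frac{\beta d^2}{2\nu^2}+\int_0^1\frac{\pi^{\lambda(s)}\big(|\nabla^3U^{\lambda(s)}|^2\big)}{6R_s}\,ds .$$
The integral is finite because $\nabla^3U^\lambda=\lambda\nabla^3U$ and $R_s$ is of order $s$. The first term is the cost of fitting the subsample, and the second is the cost of discretization. We have $\Sigma>0$ unless $\beta=0$ and $\pi$ is Gaussian.

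**Theorem 2.** *In the setting of Theorem 1, the following limits hold in probability.*

1. *$\mathrm{KL}(Q\|P)\to\Gamma+\Sigma$, where $\Gamma\in[0,\infty)$ depends only on $(d,\tau,h_0)$.*
2. *If $m\to\infty$ with $m\le\log T$, then the law under $Q$ of $\sum_{t>m}\log G_t-\log(Z/Z_m)$ converges weakly to $\mathcal N(-\Sigma,2\Sigma)$.*
3. *$\mathcal D_T/\log T\to(d+4\tau)/12$.*

*By contrast, the prescribed schedule $h_t=t^{-1/2}$ has $\sup_T\mathcal D_T<\infty$.*

The constant $\Gamma$ is the cost of the first few steps, and part 2 shows that $\Sigma$ accrues after them. By part 3, the greedy rule misses the minimum of $\mathcal D_T$ by an unbounded factor, and the leading constant does not depend on the target.

**Remark.** Even without Assumption 2, $\kappa(\lambda(s))>0$ on some interval $[0,s_0]$. The proofs of (2) and of part 3 apply unchanged to the steps $t\le s_0T$. The remaining terms of $\mathcal D_T$ are nonnegative, so $\mathcal D_T\ge(\nu/12-o_{\mathbb P}(1))\log T$ under Assumption 1 alone.

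### 3.3. Effect of Resampling

An *unbiased resampling step* replaces $N$ weighted paths by $N$ weighted paths while preserving their unnormalized empirical measure in conditional expectation. Whether and how to resample may depend on the whole past. Let $\widehat Z$ be the total mass at time $T$, and define
$$v=\frac{\beta d^2}{\nu^2}+\int_0^1\frac{\big[\pi^{\lambda(s)}(|\nabla^3U^{\lambda(s)}|)\big]^2}{3R_s}\,ds .$$

**Theorem 3.** *In the setting of Theorem 1, for any particle numbers $N=N_T$ and any unbiased resampling rules,*
$$N\operatorname{Var}(\widehat Z/Z)\ \ge\ v-o_{\mathbb P}(1).$$

For example, take $\beta=0$ and a product of $d$ copies of a non-Gaussian law. Then $\kappa$ is proportional to $d$, and Jensen's inequality gives $v\ge cd$, with $c>0$ independent of $d$. Reaching a fixed relative variance as $T\to\infty$ therefore requires $\Omega(d)$ particles.

## 4. Consequences for Implementations

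### 4.1. SMC with Langevin Monte Carlo

**The Gaussian experiment.** Kim et al. (§5.4) take $\pi=\mathcal N(3\cdot1_d,I_d)$ and $T=4\lceil\sqrt d\rceil$. They find that the step sizes decrease with $t$, and that their average decreases with $d$.

Theorem 1 predicts both effects. For $\tau=0$ and $B=\infty$, the objective is $d$ times a one-dimensional objective, so the schedule depends on $d$ only through $T$. We obtain $h_t\sim(3t)^{-1/3}$, with average $\frac32(3T)^{-1/3}\asymp d^{-1/6}$. The same law holds when $\pi=q$ and there is nothing to anneal.

**A repair.** The limiting error is caused by the tuning rule and the step size in the backward kernel. Both can be changed before the final run, without evaluating the target.

**Proposition 2.** *Suppose Assumption 2 holds, and set $\tilde h_t=T^{-1/2}t^{1/3}h_t$. Use $K_t=K_t^{\tilde h_t}$ and $L_{t-1}=K_{t-1}^{\tilde h_t}$ for all $t\ge1$. Then $\mathrm{KL}(Q\|P)=O_{\mathbb P}(T^{-1/2})$.*

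By Pinsker's inequality, one particle is then consistent. This is the rate that Zhang et al. (2021) obtained for Gaussian models. We do not claim that the repair is optimal.

### 4.2. SMC with Kinetic Langevin Monte Carlo

The kinetic sampler of Kim et al. targets $\pi_t\otimes\mathcal N(0,I_d)$. It refreshes the momentum by $p\mapsto\sqrt{1-\rho^2}\,p+\rho\xi$ and takes one leapfrog step of size $\ell$. The backward kernel inverts that step and refreshes again. The pair $(\ell_t,\rho_t)$ minimizes the incremental KL divergence plus $\tau\log^2(\ell/\ell_{t-1})$. Define
$$\omega(\lambda)=\pi^\lambda\Big(\tfrac14|\nabla\Phi^\lambda|^2+\tfrac16|\nabla^3U^\lambda|^2\Big).$$

**Proposition 3.** *Let $B=\infty$, $\tau>0$, and $\ell_0>0$. Then the objective does not depend on $\rho$. Moreover, for every $m_T\to\infty$, uniformly over $m_T\le t\le T$,*
$$\ell_t=(1+o(1))\Big(\frac9{4\tau}\sum_{k\le t}\omega(\lambda_k)\Big)^{-1/6}.$$

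Assumption 2 is not needed here. The equivalent Langevin step size $\ell_t^2/2$ again decays like $t^{-1/3}$, now at a scale set by the regularizer. Any preference between refreshment rates in the empirical objective comes from particle and sampling error.

## 5. Conclusions

Greedy incremental tuning selects step sizes of order $t^{-1/3}$. At this scale, the accumulated discretization error neither vanishes nor diverges, so refining the annealing eventually stops helping. These results are asymptotic and do not contradict the good performance reported at moderate $T$. We have not treated tuning with interacting particles, a finite optimization tolerance, the regime $T\gg B$, or the behavior after $\kappa$ changes sign.

## A. Theoretical Analysis

### A.1. Definitions and Conventions

Constants $c,C>0$ do not depend on $t$ or $T$. For a function of $(x,\xi)$, the notation $O(a)$ means a bound $Ca(1+|x|+|\xi|)^p$ for some fixed $p$. Every moment of $\pi^\lambda$ is bounded uniformly in $\lambda$. Consequently, $\pi_t(f)-\pi_{t-1}(f)=O(a/T)$ whenever $f=O(a)$. We set
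$$\varepsilon=T^{-4/9},\qquad u_t=\log(h_t/h_{t-1}).$$

For a symmetric 3-tensor $A$, let $(\operatorname{tr}A)_i=\sum_jA_{ijj}$ and
$$A:H_3(\xi)=A[\xi,\xi,\xi]-3\operatorname{tr}A\cdot\xi .$$
Under the standard Gaussian law, this is orthogonal to all polynomials of degree at most two. Also, $\mathbb E[(A:H_3)(A':H_3)]=6A:A'$.

In A.2 and A.3, we abbreviate the potential, distribution, and Langevin kernel at the current temperature to $U,\pi,K$. The generator is $\mathcal A=\Delta-\nabla U\cdot\nabla$, so that $\nabla\Phi=\mathcal A\nabla U$. Since $\nabla U$ is not constant, $\pi(|\nabla\Phi|^2)>0$. In particular, $\omega>0$.

### A.2. Proof of Proposition 1

Let $a=\operatorname{tr}A$ and $A'_{ijk}=a_i\delta_{jk}+a_j\delta_{ik}+a_k\delta_{ij}$. Then $A:A'=3|a|^2$ and $|A'|^2=3(d+2)|a|^2$. Cauchy–Schwarz gives $|a|^2\le\frac{d+2}3|A|^2$. Taking $A=\nabla^3U$ and completing the square,
$$\kappa=\pi\Big(\tfrac12\big|\nabla\Phi+\tfrac14\nabla\Delta U\big|^2+\tfrac12|\nabla^3U|^2-\tfrac1{32}|\nabla\Delta U|^2\Big)\ge\frac{46-d}{96}\,\pi(|\nabla^3U|^2).$$
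This is positive for $d\le45$ unless $\nabla^3U\equiv0$. In that case $\kappa=\frac12\pi(|\nabla\Phi|^2)>0$ in any dimension. Finally, $\kappa$ is additive over product factors. ∎

### A.3. Expansion of the Potential (Lemma 1)

Fix $t\ge2$, and put
$$g=h_{t-1},\quad r=h/g=e^u,\quad \ell=\sqrt{2h},\quad \delta=\lambda_t-\lambda_{t-1},\quad Y=x-h\nabla U(x)+\ell\xi .$$
Substituting the Gaussian densities gives
$$F:=-\log G_t(x,Y)=\delta V(x)+U(Y)-U(x)-\frac{du+|\xi|^2}2+\frac{|Y-x-g\nabla U_{t-1}(Y)|^2}{4g}. \tag{3}$$
Expanding the square, $F=\delta V(x)+\frac12\big((r-1)|\xi|^2-du\big)+F^\circ$, where
$$F^\circ=U(Y)-U(x)-\tfrac\ell2\,\xi\cdot\big(r\nabla U(x)+\nabla U_{t-1}(Y)\big)+\tfrac h{4r}\big|r\nabla U(x)+\nabla U_{t-1}(Y)\big|^2 .$$
Let $\mathcal E$ be $F^\circ$ with $r=1$ and $U_{t-1}$ replaced by $U$. Let $e_h(x)=\mathbb E_\xi\mathcal E$. Derivatives in $u$ are taken at fixed $g$.

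**Lemma 1.** *Let $g\le1$ and $|u|\le1$.*

*(a) The first three $u$-derivatives of $F^\circ$ are $O(\sqrt g)$, and those of $\mathbb E_\xi F^\circ$ are $O(g)$. Moreover,*
$$F^\circ=\mathcal E+O\big(\sqrt h(|u|+\delta)\big),\qquad \mathbb E_\xi F^\circ=e_h+O(hu^2+h^2|u|+\delta h).$$

*(b) We have $\mathcal E=-\frac h2(\Phi(Y)-\Phi(x))+S$, where*
$$S=-\tfrac{\ell^3}{12}\nabla^3U(x):H_3(\xi)+O(h^2),\qquad\mathbb E_\xi S=h^3j(x)+O(h^4).$$
*Here $j$ and $\nabla j$ are $O(1)$, and $\pi(j)=\frac16\pi(|\nabla^3U|^2)$.*

*(c) We have $\pi(e_h)=\omega h^3+O(h^4)$, and this expansion may be differentiated in $h$. Also,*
$$\partial_u\,\pi_{t-1}(\mathbb E_\xi F^\circ)\big|_{u=0}=\kappa(\lambda_t)g^3+O(g^4+g/T).$$

*Proof.* Let $f$ have polynomially bounded derivatives. Since $\partial_hKf(x)=\mathbb E[\Delta f(Y)-\nabla U(x)\cdot\nabla f(Y)]$, the function $Kf$ is smooth in $h\ge0$, with derivatives $O(1)$. Differentiating twice,
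$$Kf=f+h\mathcal Af+\tfrac{h^2}2\big(\mathcal A^2f+2\nabla^2U:\nabla^2f+\nabla\Phi\cdot\nabla f\big)+O(h^3).$$
Integration by parts gives $\pi(\nabla^2U:\nabla^2f)=-\pi(\nabla\Phi\cdot\nabla f)$. Hence
$$\pi(Kf-f)=-\tfrac{h^2}2\,\pi(\nabla\Phi\cdot\nabla f)+O(h^3). \tag{4}$$

Gaussian integration by parts gives
$$\mathbb E_\xi F^\circ=KU-U-hK\Delta U_{t-1}+\tfrac{hr}4|\nabla U|^2+\tfrac h2\nabla U\cdot K\nabla U_{t-1}+\tfrac h{4r}K|\nabla U_{t-1}|^2 .$$
This is smooth in $(h,r,\delta)$, while $F^\circ$ is smooth in $(\ell,r,\delta)$. Both vanish at $h=0$. Furthermore,
$$\mathbb E_\xi F^\circ=e_h+\tfrac h4\Big[\tfrac{(r-1)^2}r|\nabla U|^2+\big(\tfrac1r-1\big)(K-I)|\nabla U|^2\Big]+O(\delta h), \tag{5}$$
and the $u$-derivative of the remainder is also $O(\delta h)$. These facts prove (a).

Next, rearranging the definition of $S$ gives
$$S=U(Y)-U(x)-\tfrac12(Y-x)\cdot\big(\nabla U(x)+\nabla U(Y)\big)+\tfrac h2\big(\Delta U(Y)-\Delta U(x)\big).$$
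Taylor expansion at the midpoint yields
$$S=-\tfrac{\ell^3}{12}\nabla^3U\big(\tfrac{x+Y}2\big):H_3\big(\xi-\tfrac\ell2\nabla U(x)\big)+O(\ell^5).$$
The coefficient of $\ell^4$ is a combination of terms $\xi_iH_3(\xi)$ and second Hermite polynomials, all of mean zero. Thus $\mathbb E_\xi S=O(h^{5/2})$. Since it is smooth in $h$, it equals $h^3j+O(h^4)$.

With $\mu=\pi\otimes K$, we have $\mathcal E=\log(\mu(x,Y)/\mu(Y,x))$. Symmetrizing in $(x,Y)$, as in fluctuation theorems, gives
$$\mu(\mathcal E)=\mu\big(\mathcal E\tanh(\mathcal E/2)\big)=\tfrac12\mu(\mathcal E^2)+O(\mu(\mathcal E^4)).$$
Now $\mathcal E=-\ell^3\big(\frac14\nabla\Phi\cdot\xi+\frac1{12}\nabla^3U:H_3\big)+O(h^2)$. Orthogonality gives $\pi(e_h)=\omega h^3+O(h^{7/2})$, and smoothness in $h$ improves the remainder to $O(h^4)$.

Applying (4) to $\Phi$ gives $\omega=\pi(j)+\frac14\pi(|\nabla\Phi|^2)$, which completes (b).

Finally, differentiate (5) at $u=0$ and apply (4) to $|\nabla U|^2$, whose gradient is $2(\nabla\Delta U-\nabla\Phi)$. The coefficient of $g^3$ is
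$$3\omega+\tfrac14\pi\big(\nabla\Phi\cdot(\nabla\Delta U-\nabla\Phi)\big)=\kappa .$$
Replacing $\pi_t$ by $\pi_{t-1}$ costs $O(g/T)$. ∎

### A.4. One Tuning Step (Lemmas 2 and 3)

Write $\langle\cdot\rangle$ for the subsample average at step $t$, and let $\chi_t=\langle|\xi|^2\rangle$. Let $\Omega_t$ be the event that the averages of
$$|\xi|^2,\quad \xi\cdot\nabla U_t,\quad |\nabla U_t|^2,\quad (1+|x|+|\xi|)^p,\quad g^{-1/2}\partial_uF^\circ|_{u=0},\quad g^{-1/2}\partial_u^2F^\circ|_{u=0}$$
are all within $\varepsilon$ of their conditional means. Here $p$ is a large fixed exponent, and the last two functions are included only when $t\ge2$ and $g\le1$.

These functions have bounded moments of every order, and $B\varepsilon^2\ge cT^{1/9}$. Rosenthal's and Markov's inequalities give $\mathbb P(\Omega_t^c)\le CT^{-2}$. So all the $\Omega_t$ hold with probability tending to one.

The mean of $|\nabla U_t|^2$ is bounded away from zero. On $\Omega_t$, we therefore have, for every $h>0$,
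$$\langle|Y-x|^2\rangle\ge2h\Big(\chi_t-\frac{\langle\xi\cdot\nabla U_t\rangle^2}{\langle|\nabla U_t|^2\rangle}\Big)\ge2h(d-C\varepsilon). \tag{6}$$

Let $z_t$ be the root of $H(z)=\frac12(\chi_te^z-d)+2\tau z$. On $\Omega_t$,
$$z_t=-\frac{\chi_t-d}\nu+\frac{2\nu-d}{2\nu^3}(\chi_t-d)^2+O(\varepsilon^3).$$
The $\chi_t$ are independent, with mean $d$ and variance $2d/B$. Also $T\varepsilon^3\to0$. The functional central limit theorem and the law of large numbers give
$$\Big(\sum_{t\le sT}z_t\Big)_{s\in[0,1]}\Rightarrow M,\qquad\sum_{t\le T}z_t^2\to\frac{2\beta d}{\nu^2}\ \text{ in probability}. \tag{7}$$

**Lemma 2.** *There is $g_0>0$ such that, for large $T$, $t\ge2$, and $g=h_{t-1}\le g_0$, the following hold on $\Omega_t$:*
$$|u_t|\le C(g^3+\varepsilon),\qquad|u_t-z_t|\le C(g^3+\sqrt g\,\varepsilon),$$
$$u_t=z_t-\tfrac2\nu\kappa(\lambda_t)g^3+\zeta_t+O(g^4+\sqrt g\,\varepsilon^2).$$
*Given the past, $\zeta_t$ has mean zero and variance at most $Cg/B$.*

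*Proof.* We first locate the global minimizer. By (3), the Hessian bound, and Young's inequality, for all $h>0$,
$$F-\delta V\ge(1-C\sqrt g)\frac{|Y-x|^2}{4g}-\frac{du+|\xi|^2}2-C\sqrt g\,(1+|x|^2).$$
By (6), the objective minus $\delta\langle V\rangle$ is therefore at least
$$\tfrac d2(0.9e^u-1-u)-C(\sqrt g+\varepsilon).$$
This exceeds a positive constant for $|u|\ge1$, whereas the value at $u=0$ is $O(\sqrt g)$. Hence $|u_t|<1$.

Write $u=u_t$ and $z=z_t$. Stationarity reads $H(u)+D(u)=0$, where $D=\langle\partial_uF^\circ\rangle$. With expectations conditional on the past, Lemma 1 gives
$$D(u)=D(0)+bu+O\big(\sqrt g(\varepsilon+|u|)|u|\big),\qquad b=\mathbb ED'(0)=O(g),$$
$$\mathbb ED(0)=\kappa(\lambda_t) g^3+O(g^4+g/T),\qquad|D(0)-\mathbb ED(0)|\le\sqrt g\,\varepsilon .$$
Since $H'\ge c$ on $[-1,1]$ and $H(0)=O(\varepsilon)$, the first bound follows. The second follows from $c|u-z|\le|H(u)|=|D(u)|$.

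Between $u$ and $z$, we have $H'=\nu/2+O(g^3+\varepsilon)$. Thus
$$(\nu/2+b)(u-z)=-D(0)-bz+O\big((g^3+\varepsilon)(g^3+\sqrt g\,\varepsilon)\big).$$
Both this remainder and $g/T$ are $O(g^4+\sqrt g\,\varepsilon^2)$. The expansion now holds with
$$\zeta_t=-\frac{D(0)-\mathbb ED(0)-b(\chi_t-d)/\nu}{\nu/2+b}.\qquad∎$$

The next lemma shows that the recursion enters the range of Lemma 2.

**Lemma 3.** *For each fixed $t$, $h_t\to h_t^\circ$ in probability, where $h^\circ$ is the schedule for $V=0$ and $B=\infty$. Moreover, $h_t^\circ\downarrow0$ for $t\ge1$.*

*Proof.* For $V=0$ and $B=\infty$, the derivative of the objective in $\log h$ is $d(h^2-\frac12)+2\tau\log(h/h_0)$ when $t=1$. For $t\ge2$, it is
$$\frac d2\Big(\frac{(1-g)h+(1+g^2)h^2}g-1\Big)+2\tau\log\frac hg .$$
Both are strictly increasing in $h$ when $g\le1$, so the minimizers are unique. The first is positive at $h=1$, and the second equals $dg^3/2>0$ at $h=g$. Thus $1>h_1^\circ>h_2^\circ>\cdots$. There is no positive fixed point, so the limit is zero.

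For general $V$, use induction on $t$. By (6) and $U_t(y)\ge c|y|^2-C$, the objective is at least $ch-\frac d2\log h-C$ on $\Omega_t$. Its minimizers therefore lie in a fixed compact subset of $(0,\infty)$ with probability tending to one. There the objective converges uniformly in probability to the Gaussian one, since $\lambda_t\to0$ and $B\to\infty$. Uniqueness of the limiting minimizer finishes the proof. ∎

### A.5. Proof of Theorem 1

By Skorokhod representation, we may assume that the first convergence in (7) is uniform and in probability. Let $y_t=h_t^{-3}$. Whenever Lemma 2 applies,
$$y_t=\big(y_{t-1}+\tfrac6\nu\kappa(\lambda_t)+O(h_{t-1})\big)e^{-3a_t},\qquad a_t=z_t+\zeta_t+O\big(h_{t-1}^{1/2}\varepsilon^2\big).$$
Decrease $g_0$ so that $\frac6\nu\kappa+O(h_{t-1})\ge c$ for $h_{t-1}\le g_0$.

Fix $\Lambda>1$, and choose a fixed $m$ with $e^{3\Lambda}h_m^\circ<g_0$. By Lemma 3, $e^{2\Lambda}h_m<g_0$ with probability tending to one. Let $A_t=\sum_{k=m+1}^ta_k$, and stop when $|A_t|>\Lambda$ or $\Omega_t$ fails. Before stopping, induction gives
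$$y_t=y_me^{-3A_t}+\sum_{k=m+1}^t\big(\tfrac6\nu\kappa(\lambda_k)+O(h_{k-1})\big)e^{-3(A_t-A_{k-1})}\ \ge\ e^{-6\Lambda}\big(y_m+c(t-m)\big). \tag{8}$$
In particular, $h_t\le g_0$, which sustains the induction, and $h_t\le C_\Lambda t^{-1/3}$.

The stopped martingale $\sum\zeta_k$ has variance $O(T^{2/3}/B)\to0$. The remainders in $a_k$ sum to $O(T^{5/6}\varepsilon^2)=O(T^{-1/18})$. By Doob's inequality, $A_t-M_{t/T}\to0$ in probability, uniformly up to and including the first exit from $[-\Lambda,\Lambda]$. The probability of stopping is therefore at most $\mathbb P(\sup|M|>\Lambda-1)+o(1)$.

If we never stop, then (8) and uniform continuity give
$$y_t=(1+o_{\mathbb P}(1))\,TR_{t/T}+O_\Lambda(t^{2/3})$$
uniformly in $t>m$. Since $\inf_{s>0}R_s/s>0$, the last term is negligible for $t\ge m_T$. Letting $\Lambda\to\infty$ proves (2). ∎

### A.6. Tracking the Annealing Path (Lemma 4)

We next need the forward chain $(X_t)$ to stay close to $(\pi_t)$. Let $p_t$ be the law of $X_t$, and let $\mathsf W_2$ be the Wasserstein distance.

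**Lemma 4.** *Let $\eta_t=t^{-1/3}$ or $\eta_t\equiv T^{-1/2}$. Consider a deterministic schedule with $c\eta_t\le h_t\le C\eta_t$. For $k<t$ and every $p\ge1$, we have $\mathbb E[|X_t|^p\mid X_k]\le C_p(1+|X_k|^p)$ and*
$$\mathsf W_2(p_t,\pi_t)\le Ce^{-c(t-k)\eta_t}\,\mathsf W_2(p_k,\pi_k)+C\eta_t(1+\|X_k\|_{L^2}). \tag{9}$$
*Suppose further that $\eta_t=t^{-1/3}$ and that the chain starts at time $m\ge1$ with all moments bounded uniformly in $T$. If $\pi_t(f_t)=0$ and $\nabla f_t=O(1)$, then for deterministic $a_t$,*
$$\mathbb E\Big|\sum_{t=m}^Ta_tf_t(X_t)\Big|\le C\Big(\sum_{t=m}^Tt^{1/2}a_t^2\Big)^{1/2}+C\sum_{t=m}^Tt^{-1/3}|a_t| . \tag{10}$$

*Proof.* Assumption 1 gives $x\cdot\nabla U^\lambda(x)\ge c|x|^2-C$. Hence, for integers $p$ and small $h$,
$$K_t^h|x|^{2p}\le(1-ch)|x|^{2p}+Ch .$$
Only boundedly many steps are not small, so the moment bound follows.

Let $\mathsf P_s$ be the Langevin semigroup of $\pi^\lambda$. We use the following standard facts, all uniform in $\lambda$.

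- By the Bakry–Émery and Holley–Stroock criteria, $\pi^\lambda$ satisfies a log-Sobolev inequality. Hence $\mathrm{KL}(\mu\mathsf P_s\|\pi^\lambda)\le e^{-cs}\mathrm{KL}(\mu\|\pi^\lambda)$ (Bakry et al., 2014).
- This inequality implies $\mathsf W_2^2(\mu,\pi^\lambda)\le C\,\mathrm{KL}(\mu\|\pi^\lambda)$ (Otto & Villani, 2000).
- A lower bound on the Hessian implies $\mathrm{KL}(\mu\mathsf P_1\|\pi^\lambda)\le C\,\mathsf W_2^2(\mu,\pi^\lambda)$ (Bobkov et al., 2001).

Thus there is $s_*$ such that $\mathsf P_s$ reduces the $\mathsf W_2$ distance to $\pi^\lambda$ by a factor of four for all $s\ge s_*$. The second fact also gives $\mathsf W_2(\pi^\lambda,\pi^{\lambda'})\le C|\lambda-\lambda'|$.

Starting from the right, cut $(k,t]$ into blocks whose step sizes sum to between $s_*$ and $s_*+C$. The leftmost block may be shorter. A block $(a,b]$ has at most $C/\eta_b$ steps, so $\lambda_b-\lambda_a\le C/(T\eta_b)\le C\eta_b$.

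On this block, couple the chain synchronously with the diffusion for $\pi_b$. By Itô's formula, the local error at step $i$ has conditional mean $O(h_i^2+h_i\eta_b)$ and centered part $O(h_i^{3/2})$ in $L^2$. The constants grow linearly in the state. Gronwall's inequality then gives the usual first-order strong error for additive noise (Milstein & Tretyakov, 2004). Therefore,
$$\mathsf W_2(p_b,\pi_b)\le\tfrac14\mathsf W_2(p_a,\pi_a)+C\eta_{a+1}(1+\|X_k\|_{L^2}).$$
For the short block, replace $\frac14$ by $C$.

There are at least $c(t-k)\eta_t-1$ full blocks. Apart from boundedly many blocks near time zero, $\eta$ changes by a factor of at most two across each. Summing a geometric series proves (9).

For (10), let $t'=t-\lceil\sqrt t\rceil$. When $t'\ge m$, subtract $\mathbb E[f_t(X_t)\mid X_{t'}]$ from $f_t(X_t)$. By (9), the moment bound, and Cauchy–Schwarz, the subtracted term is $O(t^{-1/3})$ in $L^1$. The resulting variables have bounded second moments, and those with indices $k$ and $t$ are orthogonal when $k\le t'$. Their weighted sum therefore has second moment at most $C\sum t^{1/2}a_t^2$. ∎

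### A.7. Expansion of the Path Weight (Lemma 5)

**Reduction to deterministic schedules.** Applied with $V=0$ and $B=\infty$, Theorem 1 and Lemma 2 give $t(h_t^\circ)^3\to\nu/(3d)$ and $\log(h^\circ_t/h^\circ_{t-1})=O(1/t)$.

By Lemma 3, we can choose $m_T\to\infty$, with $m_T\le\log T$, so slowly that $\max_{t\le m_T}t|h_t/h_t^\circ-1|\to0$ in probability. For the later steps, use Theorem 1, Lemma 2, and (7). Every subsequence of $T$ then has a further subsequence along which, almost surely and for large $T$:

- **(R1)** $h_t\to h_t^\circ$ for fixed $t$, and $\max_{t\ge\log T}|TR_{t/T}h_t^3-1|\to0$.
- **(R2)** $c\le th_t^3\le C$ and $|u_t|\le C(t^{-1}+\varepsilon)$ for all $t\le T$.
- **(R3)** $\sum_{t>m}u_t^2\to2\beta d/\nu^2$ whenever $m\to\infty$ with $m\le\log T$.

For (R3), we used $\sum_{t>m}(u_t-z_t)^2\le C(m^{-1}+T^{2/3}\varepsilon^2)\to0$. It suffices to prove Theorems 2 and 3 and Proposition 2 for deterministic schedules satisfying (R1)–(R3).

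Let $\xi_t$ be the noise driving the forward chain, and define
$$\bar F_t=-\log G_t+\log\frac{Z_t}{Z_{t-1}},\qquad\varphi_t=\frac{u_t}2(|\xi_t|^2-d)-\frac{(2h_t)^{3/2}}{12}\nabla^3U_t(X_{t-1}):H_3(\xi_t).$$

**Lemma 5.** *Assume (R2). Let $m\to\infty$ with $m\le T$, and start the chain at time $m$ with uniformly bounded moments of every order. Then*
$$\sum_{t>m}\bar F_t=\sum_{t>m}\varphi_t+\sum_{t>m}\Big(\frac{du_t^2}4+\frac{h_t^3}6\pi_t(|\nabla^3U_t|^2)\Big)+o_{L^1}(1).$$

*Proof.* With $\delta_t=\lambda_t-\lambda_{t-1}$, we have $\log(Z_t/Z_{t-1})=-\delta_t\pi_{t-1}(V)+O(T^{-2})$. Lemma 1 gives
$$\bar F_t=\varphi_t+\tfrac d4u_t^2+h_t^3j_t(X_{t-1})+\delta_t\big(V(X_{t-1})-\pi_{t-1}(V)\big)-\tfrac{h_t}2\big(\Phi_t(X_t)-\Phi_t(X_{t-1})\big)+\varrho_t ,$$
where
$$\varrho_t=O\big(u_t^2+h_t^2+\sqrt{h_t}(|u_t|+T^{-1})\big),$$
$$\mathbb E[\varrho_t\mid X_{t-1}]=O\big(|u_t|^3+h_t^4+h_tu_t^2+h_t^2|u_t|+h_t/T\big).$$
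By (R2), the conditional means sum to $O(m^{-1/3}+T^{-1/9})$ in $L^1$. Also $\sum_{t>m}\mathbb E\varrho_t^2\to0$, which controls the martingale part. Hence $\sum\varrho_t\to0$ in $L^1$.

The terms involving $V$ vanish by (10) with $a_t=O(1/T)$. By (10) with $a_t=O(1/t)$, we may replace $j_t(X_{t-1})$ by $\pi_{t-1}(j_t)=\frac16\pi_t(|\nabla^3U_t|^2)+O(1/T)$.

It remains to treat the terms involving $\Phi$. Let $\bar\Phi_t=\Phi_t-\pi_t(\Phi_t)$, so that $\bar\Phi_t-\bar\Phi_{t-1}=O(1/T)$. Summation by parts gives
$$\sum_{t>m}h_t\big(\Phi_t(X_t)-\Phi_t(X_{t-1})\big)=\sum_{m<t<T}(h_t-h_{t+1})\bar\Phi_t(X_t)+O_{L^1}(m^{-1/3}).$$
Here $|h_t-h_{t+1}|\le Ct^{-1/3}(t^{-1}+\varepsilon)$. By (10), the last sum is $O(m^{-7/12}+T^{5/12}\varepsilon)=o(1)$ in $L^1$. ∎

### A.8. Proof of Theorem 2

Let $m\to\infty$ with $m\le\log T$. The deterministic sum in Lemma 5 converges to $\Sigma$, by (R1), (R3), and dominated convergence. Domination follows from $Th_t^3\,\pi_t(|\nabla^3U_t|^2)\le Ct/T$.

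*Part 2.* The $\varphi_t$ are martingale differences with conditional variances
$$\tfrac d2u_t^2+\tfrac13h_t^3|\nabla^3U_t(X_{t-1})|^2 .$$
By (10), these sum to $2\Sigma+o_{L^1}(1)$. Moreover, $\sum\mathbb E\varphi_t^4\le C\sum(u_t^4+h_t^6)\to0$. The martingale central limit theorem (Hall & Heyde, 1980, Corollary 3.1) gives $\sum\varphi_t\Rightarrow\mathcal N(0,2\Sigma)$. Now apply Lemma 5.

*Part 1.* We have $\mathrm{KL}(Q\|P)=\sum_t\mathbb E\bar F_t$. Let $\Gamma_m\ge0$ be this divergence for the $m$-step sampler with $V=0$ and schedule $h^\circ$. For that sampler, Lemma 5 gives $\Gamma_T-\Gamma_m\to0$ whenever $T\ge m\to\infty$. Hence $\Gamma_m$ has a finite limit $\Gamma$.

For fixed $m$, (R1) and continuity give $\sum_{t\le m}\mathbb E\bar F_t\to\Gamma_m$. If $m\to\infty$ slowly enough, these terms therefore contribute $\Gamma$. By Lemma 5, the remaining terms contribute $\Sigma$.

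*Part 3.* Outside a bounded number of initial steps, Lemma 1 shows that the $t$-th term of $\mathcal D_T$ is
$$\omega(\lambda_t)h_t^3+O(u_t^2+h_t^4+h_t/T+T^{-2}). \tag{11}$$
The remainders have bounded sum by (R2) and (R3). The steps $t\le\log T$ contribute $O(\log\log T)$.

For the later steps, (R1) gives $th_t^3=(1+o(1))\,s/R_s$ with $s=t/T$. The function $\omega(\lambda(s))\,s/R_s$ is bounded, and as $s\to0$ it tends to
$$\omega(0)\,\frac\nu{6\kappa(0)}=\frac d4\cdot\frac\nu{3d}=\frac\nu{12}.$$
Summing against $1/t$ proves part 3. For $h_t=t^{-1/2}$, we have $u_t=O(1/t)$, so the sum of (11) is bounded. ∎

### A.9. Proof of Theorem 3

The argument is of Cramér–Rao type: we correlate $\widehat Z$ with the noise that moves the particles. We may assume $v>0$.

**A covariance inequality.** Let $\psi_t$ be bounded functions of a path up to time $t$. Suppose that, under $K_t$ and given any past, $\psi_t$ has mean zero and variance at most $v_t$. Let $\psi_t^n$ be its value on particle $n$ just after the $t$-th move, and set $\mathcal S=\sum_{t,n}\psi_t^n$. The moves are conditionally independent, so
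$$\mathbb E\mathcal S=0,\qquad\mathbb E\mathcal S^2\le N\sum_tv_t .$$

Let $w^n_{t-1}$ be the unnormalized weights just before the $t$-th move, and let $b_t(x)=\mathbb E_Q[\prod_{k>t}G_k\mid X_t=x]$. By unbiasedness of the later steps, the conditional mean of $\widehat Z$ just after this move is $\sum_nw_{t-1}^nG_t^nb_t(X_t^n)$.

Multiply this by $\sum_n\psi_t^n$. Cross terms between different particles have mean zero. By unbiasedness of the earlier steps, the diagonal terms have total mean $\mathbb E_Q[w\psi_t]$. Cauchy–Schwarz now gives
$$N\operatorname{Var}(\widehat Z/Z)\ge\frac{\big(\mathbb E_Q[(w/Z)\sum_t\psi_t]\big)^2}{\sum_tv_t}. \tag{12}$$
The right side depends on neither $N$ nor the resampling rule.

**Choice of test functions.** Take $m=\lfloor\log T\rfloor$, and set $\psi_t=0$ for $t\le m$. For $t>m$, let $\alpha_t=\pi_t(|\nabla^3U_t|)$. Define $\psi_t$ like $\varphi_t$, but with $\nabla^3U_t$ replaced by $\alpha_t\nabla^3U_t/|\nabla^3U_t|$. Where $\nabla^3U_t=0$, use $\alpha_t$ times a fixed symmetric unit tensor. We truncate these functions below.

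The conditional variance of $\psi_t$ is $v_t=\frac d2u_t^2+\frac13h_t^3\alpha_t^2$, and $\sum v_t\to v$. Its conditional covariance with $\varphi_t$ is
$$\tfrac d2u_t^2+\tfrac13h_t^3\alpha_t|\nabla^3U_t(X_{t-1})| .$$
By (10), these covariances also sum to $v+o_{L^1}(1)$.

The first $m$ potentials reweight $X_m$ exactly to $\pi_m$. In (12), we may therefore start the chain from $X_m\sim\pi_m$ and replace $w/Z$ by $\bar w=\exp(-\sum_{t>m}\bar F_t)$. Write $\Psi=\sum\psi_t$. Lemma 5 and the martingale central limit theorem give
$$(-\log\bar w,\ \Psi)\Rightarrow\mathcal N\left(\begin{pmatrix}\Sigma\\0\end{pmatrix},\begin{pmatrix}2\Sigma&v\\v&v\end{pmatrix}\right).$$
The limit satisfies $\mathbb E\bar w_\infty=1$, $\mathbb E\bar w_\infty^2<\infty$, and $\mathbb E[\bar w_\infty\Psi_\infty]=-v$. Since also $\mathbb E\bar w=1$, the variables $\bar w$ are uniformly integrable.

**Truncation.** Fix $\Lambda$. Multiply $\psi_t$ by $1\{|\xi_t|\le\Lambda\}$ and subtract its conditional mean. Stop the resulting sum when its absolute value first exceeds $\Lambda$, and call the result $\Psi^\Lambda$.

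This variable is bounded uniformly in $T$, and its increments are admissible in (12) with the same $v_t$. By Doob's inequality, the stopping probability is at most $\Lambda^{-2}\sum v_t$. Together with Gaussian tails, this gives $\sup_T\|\Psi^\Lambda-\Psi\|_{L^2}\to0$ as $\Lambda\to\infty$.

Pass to any subsequence along which $(\bar w,\Psi,\Psi^\Lambda)$ converges in law. Uniform integrability gives $\mathbb E[\bar w\Psi^\Lambda]\to\mathbb E[\bar w_\infty\Psi_\infty^\Lambda]$. By Cauchy–Schwarz and Fatou's lemma, this limit differs from $-v$ by at most $\|\bar w_\infty\|_{L^2}\sup_T\|\Psi^\Lambda-\Psi\|_{L^2}$. Letting $\Lambda\to\infty$ in (12) yields the lower bound $v^2/v=v$. ∎

### A.10. Proof of Proposition 2

By (R2), $\tilde h_t\asymp T^{-1/2}$ uniformly in $t$. Applying (9) with $k=0$ gives $\mathsf W_2(p_t,\pi_t)=O(T^{-1/2})$.

Lemma 1 now applies at every step, with $g=h=\tilde h_t$ and $u=0$. It gives
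$$\mathbb E[\bar F_t\mid X_{t-1}=x]=\delta_t\big(V(x)-\pi_{t-1}(V)\big)-\tfrac12\tilde h_t^2\,\mathcal A\Phi_t(x)+O(T^{-3/2}),$$
where $\mathcal A$ is the generator for $\pi_t$. Since $\pi_t(\mathcal A\Phi_t)=0$, the Wasserstein and moment bounds give $\mathbb E\bar F_t=O(T^{-3/2})$. Summing over $t$ proves the claim. ∎

### A.11. Proof of Proposition 3

Let $\xi$ denote the refreshed momentum. The refreshment kernel is reversible with respect to $\mathcal N(0,I_d)$, so its densities cancel from the potential. Writing out the leapfrog step with $h=\ell^2/2$ gives exactly
$$-\log G_t=\delta V(x)+\mathcal E(x,\xi).$$
For every $\rho$, the pair $(x,\xi)$ has law $\pi_{t-1}\otimes\mathcal N(0,I_d)$. This proves the first claim.

Up to a constant, the objective is $\pi_{t-1}(e_h)+\tau u^2/4$, where $u=\log(h/g)$ and $g=\ell_{t-1}^2/2$. Nonnegativity of the incremental divergence gives, for all $h$,
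$$\pi_{t-1}(e_h)\ge-\mathrm{KL}(\pi_{t-1}\|\pi_t)\ge-CT^{-2}.$$
Thus the objectives are uniformly coercive in $u$. For fixed $t$, they converge locally uniformly to the strictly convex function $dg^3e^{3u}/4+\tau u^2/4$. As in Lemma 3, the limiting step sizes decrease to zero.

Once $g$ is small, comparison with $u=0$ gives $|u_t|<1$. By Lemma 1(b), $h\,\partial_he_h=O(h^2)$, so replacing $\pi_{t-1}$ by $\pi_t$ in the stationarity condition costs $O(g^2/T)$. Lemma 1(c) then gives
$$u_t=-\tfrac6\tau\,\omega(\lambda_t)g^3+O(g^4+g^2/T),$$
and hence
$$h_t^{-3}-h_{t-1}^{-3}=\tfrac{18}\tau\,\omega(\lambda_t)+O\big(g+(gT)^{-1}\big).$$
Since $\omega>0$, induction from a large fixed step gives $h_t^{-3}\asymp t$. The error in each increment is then $O(t^{-1/3})$. Summing and using $\ell_t^6=8h_t^3$ completes the proof. ∎
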